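\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Finite-Sample Bounds for Proximal TD Learning\\ with an Interactive Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine, up to logarithmic factors, the minimax error of online off-policy evaluation with $d$ Bellman-complete linear features. The samples are chosen by an arbitrary agent that may watch the learner, and no stationarity, mixing, coverage or eigenvalue condition is imposed. We give a proximal temporal difference (TD) algorithm whose squared Bellman errors, summed over $n$ rounds, are $O(d\log^4 n)$. This matches online linear regression up to logarithms, whereas earlier techniques give $d^2$. The gap is real for least-squares TD (LSTD), which has the same cost per step. We show that LSTD can incur $\Omega(d^2)$, and $\Omega(d^{3/2})$ even when its bootstrapped targets stay bounded. The analysis rests on a deterministic chaining inequality for nested quadratic minimization and on a matrix-valued error bound for online regression. We also obtain an oracle inequality, a value-error bound that does not need completeness, and an $\tilde O(d^{3/2})$ statistical bound for control.
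\end{abstract}

\section{INTRODUCTION}

Off-policy learning is meant to let an agent learn about one policy while it behaves as it pleases. Gradient TD (GTD) methods \citep{sutton2009} made this stable under linear function approximation, and \citet{liu2015} gave their first finite-sample bounds by treating them as stochastic saddle-point algorithms. Those bounds are for independent samples. In their Section~6.3, \citet{liu2015} leave open the case in which the samples come from interaction with the environment or from an interactive agent. The part of this question that concerns a mixing Markov chain has since been answered \citep{wang2017,xu2019}. However, an agent that explores, or that chooses where to sample on the basis of its current value estimates, need not have a stationary distribution at all.

For such an agent, what matters is the error of the current estimate at the state that is visited next. Bounding this error is difficult for three reasons. {\bf 1)} The Bellman error is never observed, and the squared TD error is a biased estimate of its square. {\bf 2)} The regression target of the dual variable moves whenever the value estimate moves. {\bf 3)} The agent can steer toward the states where past noise has been fitted. The usual analysis bounds the error on past samples by $\tilde O(d)$ and pays a second factor of $d$ to pass to the next sample. In ordinary regression the second factor can be avoided \citep{vovk2001,azoury2001}. The question is whether bootstrapping makes it unavoidable.

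We show that it does not. Our main contribution is an algorithm with cumulative squared Bellman error $\tilde O(d)$ against every agent (Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}), which is optimal (Proposition~\ref{pro:minimax}). We also prove that LSTD misses this rate by a polynomial factor (Theorem~\ref{thm:lstd}). The key ingredient is a residual-gradient term weighted by the leverage of the sample. A scalar version of this term is already present in the mirror-prox method GTD2-MP of \citet{liu2015}, because that method uses each sample twice. Finally, we apply the analysis to features that are not complete, to kernels, to biased importance weights, and to control.

\section{PRELIMINARIES}

Consider a Markov decision process (MDP) with finite state and action sets of any size and discount factor $\gamma\in[0,1)$. The target policy $\pi$ has Bellman operator $TV=R^\pi+\gamma P^\pi V$ and value function $V^\pi$. We approximate $V^\pi$ by $V_\theta=\phi^\top\theta$, where $\phi(s)\in\R^d$ and $\theta$ lies in a nonempty closed convex set $\Theta$, possibly $\R^d$. The features are {\em Bellman complete} if $T$ maps their span into itself. In that case $V^\pi=V_{\theta^*}$ for some $\theta^*$, because $T$ is a contraction. Completeness does not by itself make TD stable, as it holds in the counterexample of \citet{baird1995}.

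In round $t=1,\dots,n$ the learner publishes $\theta_t$. The agent then picks a state $s_t$ and a behavior distribution $\pi_{b,t}(\cdot|s_t)$ whose support contains that of $\pi(\cdot|s_t)$. These choices may depend on $\theta_t$, on the whole past and on the MDP. An action $a_t\sim\pi_{b,t}$, a reward $r_t$ and a next state $s'_t$ are drawn, and the learner receives the transition together with $\rho_t=\pi(a_t|s_t)/\pi_{b,t}(a_t|s_t)$. A single trajectory, with $s_{t+1}=s'_t$, is a special case. We write $\E_t$ for expectation given everything up to and including the agent's choice in round $t$, and we call a quantity {\em predictable} if it is known at that point. With $\phi_t=\phi(s_t)$, define
\[
x_t=\rho_t\big(\phi_t-\gamma\phi(s'_t)\big),\qquad
\delta_t(\theta)=\rho_tr_t-x_t^\top\theta,\qquad
e_t(\theta)=\E_t\delta_t(\theta)=(TV_\theta-V_\theta)(s_t).
\]
Thus $\delta_t$ is the weighted TD error and $e_t$ is the true Bellman error at $s_t$.

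\begin{definition}
The online error of the learner is $\Err_n=\sum_{t=1}^n e_t(\theta_t)^2$.
\end{definition}

Throughout, $\|v\|_H^2=v^\top Hv$, $\preceq$ is the semidefinite order, $\|\cdot\|_1$ is the trace norm, $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

\subsection{GRADIENT-BASED AND LEAST-SQUARES TD ALGORITHMS}

GTD2 performs gradient descent in $\theta$ and ascent in $y$ on the sampled objective
\begin{equation}\label{eq:saddle}
L_t(\theta,y)=\delta_t(\theta)\,\psi_t^\top y-\tfrac12(\psi_t^\top y)^2,
\end{equation}
with $\psi_t=\phi_t$. We allow the dual features $\psi_t=\psi(s_t)$ to differ from $\phi_t$. GTD2-MP takes a look-ahead step on the same sample before it updates. Substituting this step into its update for $\theta$ gives, with step size $\alpha$,
\begin{equation}\label{eq:mp}
\theta_{t+1}=\theta_t+\alpha x_t\big[(1-w)\,\phi_t^\top y_t+w\,\delta_t(\theta_t)\big],\qquad w=\alpha\|\phi_t\|^2 .
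\end{equation}
The second term is the residual gradient of \citet{baird1995}. Its weight $w$ measures the influence of the sample on its own dual prediction. Recursive LSTD \citep{bradtke1996}, with regularizer $\lambda>0$, uses
\begin{equation}\label{eq:lstd}
\theta_{t+1}=\Big(\lambda I+\sum_{i\le t}\phi_ix_i^\top\Big)^{-1}\sum_{i\le t}\rho_ir_i\phi_i .
\end{equation}

\subsection{RELATED WORK}

The finite-sample bounds for GTD methods in \citet{liu2015}, \citet{wang2017} and \citet{xu2019} assume independent or mixing samples and non-singular mean matrices. Analyses of LSTD bound the error of the final estimate, either on the states already seen \citep{lazaric2010} or through a coverage coefficient \citep{amortila2026}.\citet{schapire1996} and \citet{sun2015} give worst-case online guarantees for on-policy prediction. These are stated for realized returns and sampled TD errors, and not for the true Bellman error. Online estimation of the true Bellman error was developed by \citet{agarwal2022}, \citet{foster2023} and \citet{liu2025}, who run one regression for each member of a finite class $\mathcal F$. The best of these bounds is of order $\log^2|\mathcal F|$ \citep{liu2025}, which is $\tilde O(d^2)$ for a cover of a linear class. The same order results from combining self-normalized confidence sets with the elliptical potential lemma \citep{abbasi2011}. \citet{foster2024} show that black-box conversion of offline error into online error must in general lose a multiplicative complexity factor.

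Our algorithm is closest to online two-stage least squares, for which \citet{dellavecchia2023} prove an identification regret of $O(d_xd_z\log^2n)$, with $d_x$ regressors and $d_z$ instruments, under a relevance condition. We share their sequential first stage. Adding a multiple of the ordinary least-squares criterion to the second stage is the classical $k$-class idea (e.g., \citealt{fuller1977}). What is new is that a leverage-weighted multiple dominates the forecast error in every direction, and that this domination is enough to turn the product of the two dimensions into their sum.

\section{ONLINE PRIMAL-DUAL FORMULATION}

In this section we describe the two players. Let $Z,B>0$ be upper bounds on $\|x_t\|$ and $|\rho_tr_t|$, and pass to the homogeneous coordinates
\[
z_t=\tfrac1{\sqrt2}\big(-x_t/Z,\ \rho_tr_t/B\big),\qquad u(\theta)=\sqrt2\,(Z\theta,\ B),\qquad \bar z_t=\E_tz_t .
\]
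Then $\|z_t\|\le1$, $\delta_t(\theta)=z_t^\top u(\theta)$ and $e_t(\theta)=\bar z_t^\top u(\theta)$.

The dual player answers all values of $\theta$ at once. Put
\[
\Lambda_t=\lambda I+\sum_{i\le t}\psi_i\psi_i^\top,\qquad S_t=\sum_{i\le t}\psi_iz_i^\top .
\]
The maximizer of $\sum_{i<t}L_i(\theta,y)-\frac12(\psi_t^\top y)^2-\frac\lambda2\|y\|^2$ is $\Lambda_t^{-1}S_{t-1}u(\theta)$. This is the forecaster of \citet{vovk2001} and \citet{azoury2001}. Its forecast of $e_t(\theta)$ is $\hat\delta_t(\theta)=\hat z_t^\top u(\theta)$, and the leverage of the sample is $w_t$, where
\begin{equation}\label{eq:forecast}
\hat z_t=S_{t-1}^\top\Lambda_t^{-1}\psi_t,\qquad w_t=\psi_t^\top\Lambda_t^{-1}\psi_t\in[0,1).
\end{equation}
Since $1-w_t=\det\Lambda_{t-1}/\det\Lambda_t$, we have
\begin{equation}\label{eq:logdet}
\sum_{t\le n}w_t\le d_\lambda:=\log\det(\Lambda_n/\lambda).
\end{equation}
If $\psi_t\in\R^d$ and $\|\psi_t\|\le1$, then $d_\lambda\le d\log(1+n/(\lambda d))$.

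The primal player minimizes an increasing sequence of quadratic forms. The forecasts are accurate for every fixed $\theta$, but we need them to be accurate at the moving point $\theta_t$. The next proposition shows that this costs only a logarithmic factor, provided that the forms dominate the forecast errors. The vectors $q_t$ below may be unknown to the learner and may be chosen after $u_t$.

\begin{proposition}\label{pro:leader}
Let $\mathcal U$ be a nonempty closed convex set, let $0\prec H_0\preceq\dots\preceq H_n$, and let $u_t$ minimize $\|u\|_{H_{t-1}}^2$ over $\mathcal U$. Suppose that
\[
\sum_{i\le t}(q_i^\top v)^2\le\chi\|v\|_{H_{t-1}}^2\qquad\text{for all }t\le n\text{ and }v\in\mathcal U-\mathcal U .
\]
Then, with $J=\lceil\log_2n\rceil$, every $u\in\mathcal U$ satisfies
\[
\sum_{t\le n}\big(q_t^\top(u_t-u)\big)^2\le\chi\,(J+1)^2\,\|u\|_{H_n}^2 .
\]
\end{proposition}

\begin{proof}
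Let $h_t=\|u_t\|^2_{H_{t-1}}$, so that $0\le h_1\le\dots\le h_{n+1}\le\|u\|_{H_n}^2$. First-order optimality gives
\begin{equation}\label{eq:pyth}
\|u'-u_t\|_{H_{t-1}}^2\le\|u'\|_{H_{t-1}}^2-h_t\qquad(u'\in\mathcal U).
\end{equation}
In particular, $\|u_{k'}-u_k\|^2_{H_{k-1}}\le h_{k'}-h_k$ for $k\le k'$.

We use the dyadic decomposition from the Rademacher--Menshov inequality, rounding time {\em upward}. Let $\tau_j(t)=\min\{n,2^j\lceil t/2^j\rceil\}$. Then
\[
u_t-u=\sum_{j=0}^{J-1}\big(u_{\tau_j(t)}-u_{\tau_{j+1}(t)}\big)+(u_n-u).
\]
Fix $j$ and group the rounds by $k=\tau_j(t)$. The $j$-th difference vanishes unless $k<n$ is an odd multiple of $2^j$, and then it equals $u_k-u_{k'}$ with $k'=\min\{n,k+2^j\}$. Every round in the group has $t\le k$, so
\[
\sum_{t:\,\tau_j(t)=k}\big(q_t^\top(u_k-u_{k'})\big)^2\le\chi\|u_k-u_{k'}\|_{H_{k-1}}^2\le\chi(h_{k'}-h_k).
\]
The intervals $(k,k']$ are disjoint, so level $j$ contributes at most $\chi\|u\|_{H_n}^2$. By \eqref{eq:pyth}, the term $u_n-u$ contributes at most the same amount. The triangle inequality in $\R^n$ finishes the proof.
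\end{proof}

\section{FINITE-SAMPLE ANALYSIS}

To use Proposition~\ref{pro:leader}, we need an observable and increasing quadratic form that dominates the unobserved forecast errors in all directions, yet has size $\tilde O(d)$ at $\theta^*$. In this section we show that the leverage-weighted TD errors supply such a form.

\subsection{THE PROXIMAL LEVERAGE TD ALGORITHM}

Fix a failure probability $\delta_0\in(0,1]$ and let $\ell=\log(9n^2/\delta_0)$, so that $\ell>2$. For parameters $\mu>0$ and $\beta\ge1$, define
\begin{equation}\label{eq:UH}
U_t=\mu I+\ell\sum_{i\le t}w_iz_iz_i^\top,\qquad H_t=\beta U_t+\sum_{i\le t}\hat z_i\hat z_i^\top .
\end{equation}

\begin{algorithm}[ht]
\caption{Proximal Leverage TD (PLTD)}\label{alg:pltd}
\begin{algorithmic}[1]
\STATE Set $\Lambda_0=\lambda I$, $S_0=0$, $H_0=\beta\mu I$.
\FOR{$t=1,\dots,n$}
\STATE Publish $\theta_t=\arg\min_{\theta\in\Theta}\|u(\theta)\|_{H_{t-1}}^2$ and observe $\psi_t,z_t$.
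\STATE Set $\Lambda_t=\Lambda_{t-1}+\psi_t\psi_t^\top$ and compute $\hat z_t,w_t$ by \eqref{eq:forecast}.
\STATE Set $S_t=S_{t-1}+\psi_tz_t^\top$ and $H_t=H_{t-1}+\hat z_t\hat z_t^\top+\beta\ell w_tz_tz_t^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\hat\delta_t(\theta)=\hat\delta_t(0)-\hat x_t^\top\theta$, and let $2G_t$ be the Hessian of $\theta\mapsto\|u(\theta)\|_{H_t}^2$. For $\Theta=\R^d$, Algorithm~\ref{alg:pltd} takes the proximal step
\[
\theta_{t+1}=\theta_t+G_t^{-1}\big[\hat x_t\,\hat\delta_t(\theta_t)+\beta\ell\,w_t\,x_t\,\delta_t(\theta_t)\big],
\]
which is a full-matrix counterpart of \eqref{eq:mp}. Each matrix changes by a term of rank at most two. For $\psi=\phi$, a step therefore takes $O(d^2)$ time and memory, as in recursive LSTD.

\subsection{ASSUMPTIONS}

\begin{assumption}[\textbf{Boundedness}]\label{ass:bound}
Almost surely, $\|z_t\|\le1$ for all $t$.
\end{assumption}

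\begin{assumption}[\textbf{Approximate Completeness}]\label{ass:complete}
There is a fixed matrix $W$ with operator norm at most $\kappa$ such that, almost surely, $\|\bar z_t-W^\top\psi_t\|\le\epsilon$ for all $t$.
\end{assumption}

Assumption~\ref{ass:bound} holds by the choice of $Z$ and $B$. Assumption~\ref{ass:complete} holds with $\epsilon=0$, for every agent, if all Bellman errors $TV_\theta-V_\theta$ lie in the span of $\psi$. Some condition of this kind is needed, because the Bellman error is not in general determined by the law of the observed features and rewards \citep[Section~11.6]{sutton2018}.

\subsection{FINITE-SAMPLE PERFORMANCE BOUNDS}

We begin with a version of the matrix Freedman inequality \citep{tropp2011} in which the normalizing matrix may grow adaptively. Like the bounds of \citet{minsker2017}, it does not involve the ambient dimension.

\begin{lemma}\label{lem:freedman}
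Let $D_t$ be symmetric matrices, determined by the end of round $t$, with $\E_tD_t=0$. Let $0\prec N_1\preceq N_2\preceq\cdots$ be predictable, with $\|N_t^{-1/2}D_tN_t^{-1/2}\|_1\le1$. Then, with probability at least $1-\delta_0/3$, for all $t\le n$,
\[
\sum_{i\le t}D_i\preceq\sum_{i\le t}\E_i\big[D_iN_i^{-1}D_i\big]+\ell N_t .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:freedman}.
\end{proof}

\begin{proposition}\label{pro:matrix}
Let $z_t$ be vectors of any fixed dimension that satisfy Assumptions~\ref{ass:bound} and~\ref{ass:complete}, and let $\mu\ge\ell^2+\lambda\kappa^2+n\epsilon^2$. Put $c_0=1065$. With probability at least $1-\delta_0$, for all $t\le n$,
\[
\sum_{i\le t}(\hat z_i-\bar z_i)(\hat z_i-\bar z_i)^\top\preceq c_0U_t .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

Our bounds are stated in terms of
\[
\mathcal R_n(\theta)=\|u(\theta)\|_{U_n}^2=2\mu\big(Z^2\|\theta\|^2+B^2\big)+\ell\sum_{t\le n}w_t\,\delta_t(\theta)^2 .
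\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bound} and~\ref{ass:complete} hold, and run PLTD with $\mu\ge\ell^2+\lambda\kappa^2+n\epsilon^2$. For every agent, with probability at least $1-\delta_0$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:oracle}
\Err_n^{1/2}\le\Big(1+\frac{C\log(2n)}{\sqrt\beta}\Big)\bigg[\Big(\sum_{t\le n}e_t(\theta)^2\Big)^{1/2}+C\sqrt{\beta\,\mathcal R_n(\theta)}\bigg].
\end{equation}
In particular, suppose that $V^\pi=V_{\theta^*}$ with $\theta^*\in\Theta$ and $|\delta_t(\theta^*)|\le\sigma$. Then $\beta=1$ gives
\begin{equation}\label{eq:fast}
\Err_n\le C\log^2(2n)\Big[\mu\big(Z^2\|\theta^*\|^2+B^2\big)+\ell\sigma^2d_\lambda\Big].
\end{equation}
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{pro:matrix}. Put $g_t=\hat z_t-\bar z_t$, $u_t=u(\theta_t)$, $u=u(\theta)$ and $\chi=2c_0/\beta$. Then $e_t(\theta_t)=\hat z_t^\top u_t-g_t^\top u_t$, and we bound the two parts separately.

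Since $\ell w_tz_tz_t^\top\preceq\mu I$, we have $U_t\preceq2U_{t-1}$, and hence
\begin{equation}\label{eq:dominate}
\sum_{i\le t}g_ig_i^\top\preceq\chi H_{t-1}.
\end{equation}
Apply Proposition~\ref{pro:leader} with $\mathcal U=u(\Theta)$ and $q_t=g_t$, and use $\sum_t(g_t^\top u)^2\le\chi\|u\|_{H_n}^2$. This gives
\begin{equation}\label{eq:part1}
\Big(\sum_t(g_t^\top u_t)^2\Big)^{1/2}\le(J+2)\sqrt\chi\,\|u\|_{H_n}.
\end{equation}

By \eqref{eq:dominate}, $\|g_t\|_{H_{t-1}^{-1}}^2\le\chi$. Also $\|\bar z_t\|^2_{H_{t-1}^{-1}}\le1/(\beta\mu)\le\chi$, so $\|\hat z_t\|_{H_{t-1}^{-1}}\le2\sqrt\chi$. With $h_t$ and $u_{n+1}$ as in the proof of Proposition~\ref{pro:leader}, inequality \eqref{eq:pyth} gives
\[
h_{t+1}-h_t\ge\|u_{t+1}-u_t\|_{H_{t-1}}^2+(\hat z_t^\top u_{t+1})^2 .
\]
By Cauchy--Schwarz, $(\hat z_t^\top u_t)^2\le(1+4\chi)(h_{t+1}-h_t)$. Summing over $t$,
\begin{equation}\label{eq:part2}
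\Big(\sum_t(\hat z_t^\top u_t)^2\Big)^{1/2}\le(1+2\sqrt\chi)\,\|u\|_{H_n}.
\end{equation}

Finally, $\hat z_t^\top u=e_t(\theta)+g_t^\top u$, so \eqref{eq:UH} and Proposition~\ref{pro:matrix} give
\begin{equation}\label{eq:part3}
\|u\|_{H_n}\le\Big(\sum_te_t(\theta)^2\Big)^{1/2}+\big(\sqrt{c_0}+\sqrt\beta\big)\sqrt{\mathcal R_n(\theta)} .
\end{equation}
Combining \eqref{eq:part1}--\eqref{eq:part3} proves \eqref{eq:oracle}. The bound \eqref{eq:fast} follows from $e_t(\theta^*)=0$ and \eqref{eq:logdet}.
\end{proof}

\noindent\textbf{Remark:} The norm of the solution and the dimension enter \eqref{eq:fast} as a sum, as they do in online ridge regression. This matters because $\|\theta^*\|^2$ is typically of order $d$, so a product would again give $d^2$. When no $\theta\in\Theta$ solves the Bellman equation, a large $\beta$ brings the leading constant in \eqref{eq:oracle} as close to one as desired. Hence PLTD minimizes the true squared Bellman error without double sampling.

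\subsubsection{Performance Bound for Complete Features}

After a change of basis, no assumption on norms is needed. Suppose that the vectors $\phi(s)$ span $\R^d$. By the theorem of \citet{kiefer1960}, there is a distribution $\xi$ on states such that $C_\xi=\E_\xi[\phi\phi^\top]$ satisfies $\phi(s)^\top C_\xi^{-1}\phi(s)\le d$ for all $s$. Replace $\phi$ by $(dC_\xi)^{-1/2}\phi$. This step uses only the feature map, and it gives
\begin{equation}\label{eq:kw}
\|\phi(s)\|\le1,\qquad\|\theta\|^2=d\,\E_\xi[V_\theta^2]\le d\,\|V_\theta\|_\infty^2 .
\end{equation}

\begin{corollary}\label{cor:complete}
Let the features be Bellman complete and normalized as in \eqref{eq:kw}. Let $|r_t|\le R_{\max}$, $\rho_t\le\rho_{\max}$ and $V_{\max}=R_{\max}/(1-\gamma)$. Run PLTD with $\psi=\phi$, $\Theta=\R^d$, $Z=2\rho_{\max}$, $B=\rho_{\max}R_{\max}$, $\lambda=1/d$, $\mu=\ell^2+1$ and $\beta=1$. For every agent, with probability at least $1-\delta_0$,
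\[
\Err_n\le C\,\rho_{\max}^2V_{\max}^2\;d\,\log^4(9n^2/\delta_0).
\]
\end{corollary}

\begin{proof}
We have $\bar z_t=\bar z(s_t)$, where $\bar z=\big(-(\phi-\gamma P^\pi\phi)/Z,\ R^\pi/B\big)/\sqrt2$ has norm at most one at every state. By completeness, $\bar z=W^\top\phi$ for some $W$. For a unit vector $v$, the function $\phi^\top Wv$ is bounded by one, so \eqref{eq:kw} gives $\|Wv\|^2\le d$. Thus Assumption~\ref{ass:complete} holds with $\kappa^2=d$ and $\epsilon=0$. Moreover $\|\theta^*\|^2\le dV_{\max}^2$, $|\delta_t(\theta^*)|\le2\rho_{\max}V_{\max}$ and $d_\lambda\le d\log(1+n)$. Substitute these into \eqref{eq:fast}.
\end{proof}

\subsubsection{Performance Bound without Completeness}

If only $V^\pi$ is representable, the same algorithm controls the online value error, provided that the stream is well conditioned. Let $\psi=\phi$ and $\hat A_t=\sum_{i\le t}\phi_ix_i^\top$. For $0<\nu\le1\le\varrho$, call the stream {\em $(\nu,\varrho)$-conditioned} if, for all $t\le n$ and $v\in\R^d$,
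\begin{align}
\nu^2\sum_{i\le t}(\phi_i^\top v)^2&\le\|\hat A_tv\|_{\Lambda_t^{-1}}^2+\mu Z^2\|v\|^2,\label{eq:conda}\\
\sum_{i\le t}(x_i^\top v)^2&\le\varrho\sum_{i\le t}(\phi_i^\top v)^2+\mu Z^2\|v\|^2 .\label{eq:condb}
\end{align}
Condition \eqref{eq:conda} is a pathwise form of the non-singularity assumption of \citet{liu2015}. Both conditions can be checked from the data, and neither requires a lower bound on the eigenvalues of the feature covariance.

\begin{theorem}\label{thm:value}
Let $V^\pi=V_{\theta^*}$ with $\theta^*\in\Theta$, let Assumption~\ref{ass:bound} hold, and let $\|\phi(s)\|\le Z$ for all $s$. Run PLTD with $\psi=\phi$, $\beta=1$ and $\mu\ge\ell^2$. With probability at least $1-\delta_0$, if the stream is $(\nu,\varrho)$-conditioned, then
\[
\sum_{t\le n}\big(V_{\theta_t}(s_t)-V^\pi(s_t)\big)^2\le\frac{C\varrho}{\nu^4}\,\log^2(2n)\,\mathcal R_n(\theta^*).
\]
\end{theorem}
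\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

\section{LOWER BOUNDS}

We first record, by the standard argument for regression, that neither the term $\|\theta^*\|^2$ nor the term $\sigma^2d_\lambda$ can be dropped from \eqref{eq:fast}. In particular, Corollary~\ref{cor:complete} is optimal in $d$ and $n$ up to logarithms.

\begin{proposition}\label{pro:minimax}
For every learner there are Bellman-complete problems with $\|\phi\|\le1$, $|r_t|\le1$ and $\rho_t=1$ of the following two kinds. If $n\ge d$, there is one with $\sigma=0$, $\|\theta^*\|^2=d$ and $\E\,\Err_n\ge d$. If $n\ge d^2$, there is one with $\sigma\le2$, $\|\theta^*\|\le1$ and $\E\,\Err_n\ge d/24$.
\end{proposition}

\begin{proof}
Take $\gamma=0$, one action, and $d$ states with one-hot features. The reward in state $j$ is $\pm1$ with mean $\theta^*_j=\pm a$, where the signs of the means are independent and uniform. For the first claim, take $a=1$ and visit each state once. Each visit has expected squared error at least one.

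For the second claim, take $a=1/(2\sqrt d)$ and visit each state $d$ times. The divergence between the two laws of the rewards at a state is at most $da\log\frac{1+a}{1-a}\le3da^2=3/4$. By Pinsker's inequality, each estimate has the wrong sign with probability at least $(1-\sqrt{3/8})/2>1/6$. The total error is therefore at least $d^2a^2/6=d/24$.
\end{proof}

LSTD does not attain this rate, even when $V^\pi$ has zero TD error on every transition.

\begin{theorem}\label{thm:lstd}
Let $K$ divide $m$, and put $d=2m+K$ and $n=2m(K+1)$. There are a Bellman-complete problem and an agent with the following properties. There is one action, $\|\phi_t\|^2\le2$, $\|x_t\|^2\le2$, rewards and values lie in $[0,1]$, $\|\theta^*\|^2\le d$, $\kappa^2\le d$ and $\sigma=0$. For every $\lambda\in(0,1]$, LSTD \eqref{eq:lstd} satisfies
\[
\E\,\Err_n\ge\frac{\gamma^2m^2}{144\,K}.
\]
If $K=\sqrt m$, its estimates at all successor states remain in $[-1,1]$.
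\end{theorem}
\begin{proof}
See Appendix~\ref{app:lstd}.
\end{proof}

\noindent\textbf{Remark:} For fixed $\gamma>0$, the choice $K=1$ gives $\Omega(d^2)$. The choice $K=\sqrt m$ gives constant average error over $\Theta(d^{3/2})$ rounds, and clipping the successor values to $[-1,1]$ changes nothing. On the same problems, \eqref{eq:fast} with $\lambda=1/d$ gives $\tilde O(d)$ for PLTD. In these examples $TV_\theta=V^\pi$ for every $\theta$, so the separation also holds for the online value error.

\section{FURTHER ANALYSIS}

\subsection{KERNEL FEATURES}

Theorem~\ref{thm:main} involves the number of features only through $d_\lambda$, so it applies to kernel features on a state space of any size. Suppose that $\epsilon=0$, that $\kappa$, $Z$, $B$ and $\|\theta^*\|$ are bounded, and that $d_\lambda=\tilde O((n/\lambda)^a)$ for some $a\in(0,1)$. With $\lambda=n^{a/(1+a)}$, the bound \eqref{eq:fast} becomes $\tilde O(n^{a/(1+a)})$, the usual cumulative rate of kernel regression. Multiplying an in-sample bound by an elliptical potential gives the square of this rate.

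\subsection{LEARNING WITH BIASED $\rho_t$}

Suppose that the features are complete and $\theta^*\in\Theta$, but that $z_t$ is formed with inexact weights, so that $\|z_t\|\le1$ and $\|\E_tz_t-\bar z(s_t)\|\le\epsilon$. Then Assumption~\ref{ass:complete} holds with this $\epsilon$, and the proof of Theorem~\ref{thm:main} bounds the biased errors $(\E_tz_t)^\top u_t$. Take $\beta=1$ and write $u^*=u(\theta^*)$.

The squared biased errors of $\theta^*$ sum to at most $n\epsilon^2\|u^*\|^2\le\mathcal R_n(\theta^*)$. The true errors of $\theta_t$ differ from the biased ones by at most $\epsilon\|u_t\|$. Since $\mu\|u_t\|^2\le\|u^*\|_{H_n}^2$ and $\mu\ge n\epsilon^2$, the squares of these differences sum to at most $\|u^*\|_{H_n}^2$. Hence \eqref{eq:fast} holds for the true errors as well. The bias therefore adds $\tilde O(\epsilon^2\|u^*\|^2)$ to $\Err_n/n$, whereas the corresponding term in \citet{liu2015} is linear in the bias.

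\subsection{EXTENSION TO CONTROL}

The Bellman optimality error is not affine in $\theta$, so Proposition~\ref{pro:leader} does not apply to it. The dual bound can still be used to go below $d^2$. Here the learner publishes a distribution $p_t$ over a finite class, as in \citet{foster2023} and \citet{liu2025}.

\begin{proposition}\label{pro:control}
Let $\mathcal F$ be finite and $N=1+\log_2|\mathcal F|$. In each round, let the learner observe $\psi_t\in\R^d$ with $\|\psi_t\|\le1$, and $\delta_t(f)\in[-1,1]$ for all $f\in\mathcal F$. Suppose that $e_t(f):=\E_t\delta_t(f)=\psi_t^\top y_f$ with $\|y_f\|^2\le d$, and that some fixed $f^*$ has $|e_t(f^*)|\le n^{-1/2}$ for all $t$. Then there is a learner such that, for every agent,
\[
\E\sum_{t\le n}\sum_{f}p_t(f)\,e_t(f)^2=\tilde O\big(d\sqrt N+N\sqrt d\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}

To apply this, let the agent choose the pair $(s_t,a_t)$. Let the state-action features be normalized as in \eqref{eq:kw}, with a span that is closed under the optimality operator. Take for $\mathcal F$ a sup-norm net, at scale $V_{\max}/\sqrt n$, of the linear functions bounded by $V_{\max}$, so that $N=O(d\log(2n))$. Put $\delta_t(Q)=\big(r_t+\gamma\max_aQ(s_t',a)-Q(s_t,a_t)\big)/(2V_{\max})$. The hypotheses hold by \eqref{eq:kw}, with $f^*$ the net point nearest to $Q^*$. The expected cumulative squared Bellman optimality error is then $\tilde O(V_{\max}^2d^{3/2})$.

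\section{SUMMARY}

We have shown that, for complete linear features, off-policy evaluation against an arbitrary agent has the same dependence on the dimension as online regression. The optimal rate $\tilde O(d)$ is attained by a proximal method whose metric is built from leverage-weighted TD errors, and it is not attained by LSTD.

Several questions remain. PLTD has the quadratic cost of LSTD and not the linear cost of GTD. We do not claim that the logarithmic factors, or the dependence on $\rho_{\max}$ and $\nu$, are sharp. The learner for control enumerates a class of exponential size, and we do not know where the minimax rate for control lies between $d$ and $d^{3/2}$.

\appendix

\section{PROOF OF LEMMA~\ref{lem:freedman}}\label{app:freedman}

\begin{proof}
Let $Y_t=\sum_{i\le t}\big(D_i-\E_i[D_iN_i^{-1}D_i]\big)$, and define
\[
M_t=N_t^{-1/2}Y_tN_t^{-1/2},\qquad M_t'=N_t^{-1/2}Y_{t-1}N_t^{-1/2},\qquad X_t=N_t^{-1/2}D_tN_t^{-1/2},
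\]
with $M_0=0$. Then $M_t=M_t'+X_t-\E_tX_t^2$. For a symmetric matrix $M$ with ordered eigenvalues $\lambda_j(M)$, let $\Psi(M)=\sum_j(e^{\lambda_j(M)}-1)_+$. Since $0\le1-e^x\le|x|$ for $x\le0$,
\begin{equation}\label{eq:psi}
\tr(e^M-I)\le\Psi(M)\le\tr(e^M-I)+\|M\|_1 .
\end{equation}

The eigenvalues of $M_t'$ and $M_{t-1}$ are the min-max values of $v^\top Y_{t-1}v/\|v\|_{N_t}^2$ and $v^\top Y_{t-1}v/\|v\|_{N_{t-1}}^2$, respectively. Because $N_{t-1}\preceq N_t$, we have $\lambda_j(M_t')_+\le\lambda_j(M_{t-1})_+$ for each $j$. Hence $\Psi(M_t')\le\Psi(M_{t-1})$.

We use the following consequence of Lieb's concavity theorem \citep{tropp2011}: for a fixed symmetric $M$ and a bounded random symmetric $X$,
\[
\E\tr\exp(M+X)\le\tr\exp\big(M+\log\E e^X\big).
\]
As $\|X_t\|\le1$, we have $e^{X_t}\preceq I+X_t+X_t^2$, and so $\log\E_te^{X_t}\preceq\E_tX_t^2$. The trace exponential is monotone, and therefore $\E_t\tr e^{M_t}\le\tr e^{M_t'}$.

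Both $X_i$ and $\E_iX_i^2$ have trace norm at most one. The matrix $M_t$ is the sum over $i\le t$ of the congruences of $X_i-\E_iX_i^2$ by the contractions $N_i^{1/2}N_t^{-1/2}$. Thus $\|M_t\|_1\le2n$. Together with \eqref{eq:psi}, these facts give
\[
\E_t\Psi(M_t)\le\Psi(M_{t-1})+2n .
\]
So $\Psi(M_t)+2n(n-t)$ is a nonnegative supermartingale that starts at $2n^2$. By Ville's inequality, with probability at least $1-\delta_0/3$ we have $\Psi(M_t)\le6n^2/\delta_0$ for all $t\le n$. On this event, $M_t\preceq\log(1+6n^2/\delta_0)I\preceq\ell I$.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{pro:matrix}}\label{app:matrix}

\begin{proof}
Let $\eta_t=z_t-\bar z_t$, $b_t=\bar z_t-W^\top\psi_t$ and $\Sigma_t=\E_t[z_tz_t^\top]$. Then $\|\eta_t\|\le2$ and $\E_t\|\eta_t\|^2\le1$. Both $\E_t[\eta_t\eta_t^\top]$ and $\bar z_t\bar z_t^\top$ are at most $\Sigma_t$. Define
\[
Q_t=\sum_{i\le t}w_iz_iz_i^\top,\qquad\bar Q_t=\sum_{i\le t}w_i\Sigma_i,\qquad\bar U_t=\mu I+\ell\bar Q_t .
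\]
The sequence $\bar U_t$ is predictable and increasing, and $\bar U_t\succeq\ell^2I$.

\emph{Step 1: observed and predictable second moments.}
Apply Lemma~\ref{lem:freedman} twice, with $D_i=\pm w_i(z_iz_i^\top-\Sigma_i)$ and $N_i=2I$. Here $\|D_i\|_1\le2$ and $\E_iD_i^2\preceq w_i\Sigma_i$. With probability at least $1-2\delta_0/3$, we obtain $\pm(Q_t-\bar Q_t)\preceq\frac12\bar Q_t+2\ell I$ for all $t\le n$. Equivalently,
\begin{equation}\label{eq:QQ}
Q_t\preceq\tfrac32\bar Q_t+2\ell I,\qquad\bar Q_t\preceq2Q_t+4\ell I .
\end{equation}

\emph{Step 2: a recursion for the estimation error.}
Let
\[
F_t=S_t-\Lambda_tW,\qquad X_t=F_t^\top\Lambda_t^{-1}F_t\succeq0,\qquad c_t=F_{t-1}^\top\Lambda_t^{-1}\psi_t .
\]
The vector $c_t$ is predictable, $X_0=\lambda W^\top W$, and $F_t=F_{t-1}+\psi_t(\eta_t+b_t)^\top$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
c_tc_t^\top\preceq w_tF_{t-1}^\top\Lambda_t^{-1}F_{t-1}\preceq w_tX_{t-1}.
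\end{equation}
The identity $\Lambda_{t-1}^{-1}=\Lambda_t^{-1}+\Lambda_t^{-1}\psi_t\psi_t^\top\Lambda_t^{-1}/(1-w_t)$ gives
\[
X_t=X_{t-1}-\frac{c_tc_t^\top}{1-w_t}+c_t(\eta_t+b_t)^\top+(\eta_t+b_t)c_t^\top+w_t(\eta_t+b_t)(\eta_t+b_t)^\top .
\]
We have $c_tb_t^\top+b_tc_t^\top\preceq\frac12c_tc_t^\top+2b_tb_t^\top$ and $(\eta_t+b_t)(\eta_t+b_t)^\top\preceq3(z_tz_t^\top+\Sigma_t+b_tb_t^\top)$. Summing over rounds,
\[
X_t+\tfrac12\sum_{i\le t}c_ic_i^\top\preceq(\lambda\kappa^2+5n\epsilon^2)I+3Q_t+3\bar Q_t+\sum_{i\le t}(c_i\eta_i^\top+\eta_ic_i^\top).
\]
By \eqref{eq:QQ}, the first three terms on the right are at most $(\lambda\kappa^2+5n\epsilon^2+6\ell)I+7.5\,\bar Q_t\preceq5\bar U_t$. Hence
\begin{equation}\label{eq:energy}
X_t+\tfrac12\sum_{i\le t}c_ic_i^\top\preceq5\bar U_t+\sum_{i\le t}(c_i\eta_i^\top+\eta_ic_i^\top).
\end{equation}

\emph{Step 3: the martingale term.}
Let $\mathbf 1_i$ be the predictable indicator of the event $X_{i-1}\preceq36\,\bar U_{i-1}$. Put
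\[
D_i=\mathbf 1_i\,(c_i\eta_i^\top+\eta_ic_i^\top),\qquad N_i=(24/\ell)\,\bar U_i .
\]
When $\mathbf 1_i=1$, inequality \eqref{eq:cs} gives $\|c_i\|^2_{\bar U_i^{-1}}\le36w_i$. Also $\|\eta_i\|_{\bar U_i^{-1}}\le2/\ell$. Therefore
\[
\|N_i^{-1/2}D_iN_i^{-1/2}\|_1\le\frac\ell{24}\cdot2\cdot6\cdot\frac2\ell=1 .
\]
For any square $A$ we have $(A+A^\top)N_i^{-1}(A+A^\top)\preceq2AN_i^{-1}A^\top+2A^\top N_i^{-1}A$. With $A=c_i\eta_i^\top$, this gives
\[
\E_i[D_iN_i^{-1}D_i]\preceq\frac\ell{12}\Big(\frac{c_ic_i^\top}{\ell^2}+36w_i\Sigma_i\Big)\preceq\tfrac1{24}c_ic_i^\top+3\ell w_i\Sigma_i .
\]
By Lemma~\ref{lem:freedman}, with probability at least $1-\delta_0/3$, for all $t\le n$,
\begin{equation}\label{eq:mart}
\sum_{i\le t}D_i\preceq\tfrac1{24}\sum_{i\le t}c_ic_i^\top+27\,\bar U_t .
\end{equation}

\emph{Step 4: induction.}
Suppose that \eqref{eq:QQ} and \eqref{eq:mart} hold. We have $\mathbf 1_1=1$ because $X_0\preceq\mu I$. If $\mathbf 1_i=1$ for all $i\le t$, then \eqref{eq:energy} and \eqref{eq:mart} give
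\[
X_t+\tfrac{11}{24}\sum_{i\le t}c_ic_i^\top\preceq32\,\bar U_t ,
\]
and so $\mathbf 1_{t+1}=1$. By induction, $\sum_{i\le t}c_ic_i^\top\preceq70\,\bar U_t$ for all $t\le n$.

Since $\Lambda_{t-1}\Lambda_t^{-1}\psi_t=(1-w_t)\psi_t$, we have $\hat z_t=c_t+(1-w_t)W^\top\psi_t$. Thus $\hat z_t-\bar z_t=c_t-w_t\bar z_t-(1-w_t)b_t$, and
\[
\sum_{i\le t}(\hat z_i-\bar z_i)(\hat z_i-\bar z_i)^\top\preceq3\big(70\,\bar U_t+\bar Q_t+n\epsilon^2I\big)\preceq213\,\bar U_t .
\]
Finally, \eqref{eq:QQ} gives $\bar U_t\preceq(\mu+4\ell^2)I+2\ell Q_t\preceq5U_t$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:value}}\label{app:value}

\begin{proof}
Let $u^*=u(\theta^*)$. The scalars $\delta_t(\theta^*)/\|u^*\|$ lie in $[-1,1]$ and have conditional mean zero. They satisfy Assumption~\ref{ass:complete} with $W=0$ and $\kappa=\epsilon=0$, and their forecasts are $\hat\delta_t(\theta^*)/\|u^*\|$. By Proposition~\ref{pro:matrix}, with probability at least $1-\delta_0$, we have $\sum_t\hat\delta_t(\theta^*)^2\le c_0\mathcal R_n(\theta^*)$. Hence
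\begin{equation}\label{eq:ustar}
\|u^*\|_{H_n}^2\le(c_0+1)\,\mathcal R_n(\theta^*).
\end{equation}

The rest of the proof is deterministic. Fix $v\in\R^d$ and put $\tilde v=(\sqrt2Zv,0)$, so that
\[
\|\tilde v\|_{H_t}^2=2\mu Z^2\|v\|^2+\sum_{i\le t}\big[(\hat x_i^\top v)^2+\ell w_i(x_i^\top v)^2\big].
\]
Expanding $\hat A_tv=\hat A_{t-1}v+\phi_t\,x_t^\top v$ and using $\Lambda_t^{-1}\preceq\Lambda_{t-1}^{-1}$, we obtain
\[
\|\hat A_tv\|_{\Lambda_t^{-1}}^2\le\sum_{i\le t}\big[2(\hat x_i^\top v)(x_i^\top v)+w_i(x_i^\top v)^2\big].
\]
Bound each cross term by $\frac{2\varrho}{\nu^2}(\hat x_i^\top v)^2+\frac{\nu^2}{2\varrho}(x_i^\top v)^2$. Then \eqref{eq:conda} and \eqref{eq:condb} give
\[
\frac{\nu^2}2\sum_{i\le t}(\phi_i^\top v)^2\le\tfrac32\mu Z^2\|v\|^2+\sum_{i\le t}\Big[\frac{2\varrho}{\nu^2}(\hat x_i^\top v)^2+w_i(x_i^\top v)^2\Big]\le\frac{2\varrho}{\nu^2}\|\tilde v\|_{H_t}^2 .
\]
Using this at time $t-1$ and adding $(\phi_t^\top v)^2\le Z^2\|v\|^2$, we get
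\[
\sum_{i\le t}(\phi_i^\top v)^2\le\frac{5\varrho}{\nu^4}\|\tilde v\|_{H_{t-1}}^2 .
\]
Every difference of two points of $u(\Theta)$ has the form $\tilde v$. Proposition~\ref{pro:leader} therefore applies with $q_t=(\phi_t/(\sqrt2Z),0)$ and $\chi=5\varrho/\nu^4$, and \eqref{eq:ustar} gives the result.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:lstd}}\label{app:lstd}

\begin{proof}
\emph{The problem.} Write $\theta=(o,h,v)\in\R^m\times\R^m\times\R^K$, and let $\mathbf e_j$ denote standard basis vectors. Split $\{1,\dots,m\}$ into $K$ groups of size $M=m/K$. There is an absorbing state with zero features and zero reward. The other states are as follows.
\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
State & Features & Reward & Next state\\\hline
Source $p\in\{\mathbf e_1,\dots,\mathbf e_m\}\cup\{\pm1/m\}^m$ & $(p,0,0)$ & $0$ & uniform leaf\\
Leaf $\zeta\in\{\pm1\}^K$ & $(0,0,\zeta/\sqrt K)$ & $0$ & absorbing\\
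Switch $j$ in group $k$ & $(0,\mathbf e_j,\mathbf e_k/\sqrt M)$ & $1$ & absorbing\\
Reset $k\le K$ & $(0,0,\mathbf e_k)$ & $0$ & absorbing\\\hline
\end{tabular}
\end{center}
The expected next feature vector is zero at every state, and the reward is $\phi^\top\theta^*$ with $\theta^*=(0,\mathbf 1,0)$. Hence $TV_\theta=V_{\theta^*}$ for all $\theta$, and $\delta_t(\theta^*)=0$. With $Z=\sqrt2$ and $B=1$ we have $W=[-I/Z,\ \theta^*]/\sqrt2$, so $\kappa^2\le d$. The other stated bounds can be read from the table.

\emph{The agent.} The agent first visits the sources $\mathbf e_1,\dots,\mathbf e_m$. Let $\zeta^{(k)}\in\{\pm1\}^m$ collect the $k$-th coordinates of the $m$ leaves that are observed. Then, for $k=1,\dots,K$, it visits each switch of group $k$ once, the source $\zeta^{(k)}/m$ a total of $m$ times, and reset $k$ a total of $m$ times. This takes $m+K(M+2m)=n$ rounds.

\emph{The LSTD solution.} The system \eqref{eq:lstd} is block triangular with positive definite diagonal blocks. The pair $(h,v)$ is the ridge regression fit to the switch and reset samples, so it is deterministic. Suppose that $i$ switches of group $k$ have been visited and that reset $k$ has been visited $j$ times. Put $a=\lambda/(1+\lambda)$. After eliminating $h$, the coordinate $v_k$ minimizes $ai(v_k/\sqrt M-1)^2+(\lambda+j)v_k^2$, so
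\[
v_k=\frac{ai/\sqrt M}{ai/M+\lambda+j}\in\big[0,\sqrt M/2\big].
\]
While the source $\zeta^{(k)}/m$ is being visited, $v_k=\sqrt M/(2+\lambda)\ge\sqrt M/3$. After the resets, $v_k\le\sqrt M/(2m)$. If $K=M=\sqrt m$, the estimate at any leaf is therefore at most $\frac12+\frac1{2\sqrt m}\le1$ in absolute value.

The remaining block is
\[
o=\frac\gamma{\sqrt K}\,\Gamma^{-1}\sum_ip_i\,\zeta_i^\top v,\qquad\Gamma=\lambda I+\sum_ip_ip_i^\top ,
\]
where the sums run over the earlier source visits $p_i$ and their leaves $\zeta_i$.

\emph{The error.} At a visit to $\zeta^{(k)}/m$ we have $-e_t(\theta_t)=\zeta^{(k)\top}o/m$. All the sources visited, and hence $\Gamma$, are functions of the first $m$ leaves. The later leaves are independent of these and have mean zero, so they do not contribute to $\E\,e_t(\theta_t)$. For $j\ne k$, replacing $\zeta^{(j)}$ by $-\zeta^{(j)}$ leaves $\Gamma$ unchanged, so $\E[\zeta^{(k)\top}\Gamma^{-1}\zeta^{(j)}]=0$. It follows that
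\[
-\E\,e_t(\theta_t)=\frac{\gamma v_k}{m\sqrt K}\,\E\big[\zeta^{(k)\top}\Gamma^{-1}\zeta^{(k)}\big].
\]
Since $\Gamma\preceq2I+\frac1m\sum_j\zeta^{(j)}\zeta^{(j)\top}$, we have $\E[\zeta^{(k)\top}\Gamma\zeta^{(k)}]\le3m+K-1\le4m$. By Cauchy--Schwarz, $\E[\zeta^{(k)\top}\Gamma^{-1}\zeta^{(k)}]\ge m^2/(4m)=m/4$. Jensen's inequality now gives
\[
\E\,e_t(\theta_t)^2\ge\frac{\gamma^2M}{144K}=\frac{\gamma^2m}{144K^2}.
\]
There are $Km$ such visits, which proves the theorem.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{pro:control}}\label{app:control}

\begin{proof}
The learner follows the halving scheme. It takes $p_t$ uniform on the candidates that have passed two tests after every earlier round, and plays arbitrarily if none is left. A phase ends once at least half of the candidates alive at its start have been discarded, so there are at most $N$ phases. Set $\lambda=1/d$ and $\delta_0=1/(nN)$, and let $\alpha\in(0,1]$ be chosen below.

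\emph{The global test.} Let $\hat y_{f,t}=\Lambda_t^{-1}\sum_{i\le t}\psi_i\delta_i(f)$. The noise is conditionally $1$-sub-Gaussian. Theorem~2 of \citet{abbasi2011} states that, with probability at least $1-\delta'$, for all $t\le n$,
\[
\|\hat y_{f,t}-y_f\|_{\Lambda_t}\le\sqrt\lambda\,\|y_f\|+\sqrt{2\log(1/\delta')+\log\det(\Lambda_t/\lambda)} .
\]
By a union bound, with probability at least $1-1/n$ the left side is at most
\[
b=1+\sqrt{2\log(n|\mathcal F|)+d\log(1+n)}
\]
for all $f$ and $t$. The test discards $f$ when $\|\hat y_{f,t}\|_{\Lambda_t}>b+2$. On this event $f^*$ passes, because $\|y_{f^*}\|_{\Lambda_t}^2\le2$. Also, every survivor has $\|y_f\|_{\Lambda_t}\le4b$.

\emph{The local test.} In a phase that starts after round $\tau$, run for each survivor a new forecaster \eqref{eq:forecast} with features $(\alpha\Lambda_\tau)^{-1/2}\psi_t$ and regularizer $1$. Let $\hat\delta_t(f)$ be its forecasts, and let $\omega_t$ be the sum of its leverages so far in the phase. The test discards $f$ when
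\[
\sum_{\tau<i\le t}\hat\delta_i(f)^2>4c_0(\ell^2+\ell\omega_t).
\]

We apply Proposition~\ref{pro:matrix} to scalars, conditionally on the history up to round $\tau$. For $f^*$, take $W=0$, $\epsilon=n^{-1/2}$ and $\mu=\ell^2+1$. With probability at least $1-\delta_0$, the left side of the test is always at most $2+2c_0(\ell^2+1+\ell\omega_t)$, and so $f^*$ passes. Over all phases, the probability that $f^*$ is discarded or that the global confidence event fails is thus at most $2/n$. This contributes at most $2$ to the expected error.

Now consider a candidate with $\|y_f\|_{\Lambda_\tau}\le4b$. Take $W=(\alpha\Lambda_\tau)^{1/2}y_f$, $\epsilon=0$ and $\mu=\ell^2+16\alpha b^2$. Let $\omega$ be the final value of $\omega_t$ in the phase. With conditional probability at least $1-\delta_0$, the sum of $e_t(f)^2$ over the rounds of the phase in which $f$ is alive is at most
\[
1+8c_0(\ell^2+\ell\omega)+2c_0(\ell^2+16\alpha b^2+\ell\omega).
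\]
The first term accounts for the last such round. The failure event adds at most $n\delta_0\le1$ in expectation. Within the phase, $p_t(f)$ is at most twice its initial value. Hence the expected error of the phase is at most $C\,\E[\ell^2+\alpha b^2+\ell\omega]$.

\emph{Summing over phases.} Suppose that the phase ends at round $\tau'$. By \eqref{eq:logdet} and the inequality $\log(1+x/\alpha)\le\alpha^{-1}\log(1+x)$,
\[
\omega\le\log\det\big(I+\alpha^{-1}\Lambda_\tau^{-1/2}(\Lambda_{\tau'}-\Lambda_\tau)\Lambda_\tau^{-1/2}\big)\le\alpha^{-1}\log\frac{\det\Lambda_{\tau'}}{\det\Lambda_\tau}.
\]
These terms telescope, so the total expected error is at most
\[
C\big(N\ell^2+N\alpha b^2+\alpha^{-1}\ell\,d\log(1+n)\big).
\]
Since $b^2=\tilde O(d+N)$, the choice $\alpha=\sqrt{d/(N(d+N))}$ gives $\tilde O(d\sqrt N+N\sqrt d)$.
\end{proof}

\end{document}
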